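# Clustering binary fingerprint vectors with up to logarithmically many missing values

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the problem BCMV($p$) of Figueroa, Borneman and Jiang, $n$ binary vectors with at most $p$ missing values each are to be partitioned into the fewest clusters of mutually compatible vectors. They gave an approximation algorithm with ratio $2^p$. Later work gave ratio $\min\{1+\ln n,\,2+p\ln L\}$, where $L$ is the length of the vectors, and proved APX-hardness. We study the case in which $p$ grows with $n$. For $p\le\log n$ and arbitrary $L$, we give a deterministic polynomial-time algorithm with ratio $O(p\log\log n)$. We also show that this ratio is optimal up to a factor $O(\log^3(p\log\log n))$ whenever $p=p(n)$ is efficiently computable and $C\log\log\log n\le p\le\log n$, for an absolute constant $C$. The lower bound assumes that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(m^{O(\log\log m)})$.

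**Keywords:** oligonucleotide fingerprinting, missing values, approximation algorithm, hardness of approximation, hitting set

## 1 Introduction

Oligonucleotide fingerprinting describes a DNA clone by the outcomes of its hybridization with $L$ probes. After binarization, each outcome is a 1, a 0, or an $N$ if the signal is inconclusive. Figueroa, Borneman and Jiang [12] proposed to classify $n$ clones by filling in the $N$'s so that as few distinct vectors as possible remain. When no vector has more than $p$ $N$'s, this problem is called BCMV($p$). They proved that it is polynomial-time solvable for $p=1$, NP-hard for $p\ge3$, and approximable with ratio $2^p$.

The ratio $2^p$ deteriorates quickly. At $p=\log\log n$ it already equals $\log n$, which is what the greedy algorithm guarantees for an arbitrary instance of SET COVER. (Logarithms written $\log$ are to base 2.) In this paper we show that fingerprint instances admit much better approximations, and we nearly determine how much better. There are two results.

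* **An algorithm (Theorem 3.1).** For $1\le p\le\log n$ and any $L$, BCMV($p$) can be approximated in deterministic polynomial time with ratio $O(p\log\log n)$.
* **A lower bound (Theorem 2.1).** Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(m^{O(\log\log m)})$. Let $p=p(n)$ be efficiently computable and lie between a large constant and $\log n$, and put $\Lambda=p\log(2+\frac{\log n}{p})$. Then no polynomial-time algorithm has ratio $c\min\{2^{cp},\Lambda/\log^2\Lambda\}$, where $c>0$ is an absolute constant.

Under these assumptions, the best achievable ratio is therefore $(p\log\log n)^{1-o(1)}$ throughout the range $C\log\log\log n\le p\le\log n$ (Corollary 3.4). For example, when $p=\lfloor\log\log n\rfloor$ and $L$ is unrestricted, the guarantee drops from $O(\log n)$ to $O((\log\log n)^2)$, and the exponent 2 cannot be lowered. For constant $p$, our algorithm does not improve on the ratio $2^p$.

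After a review of earlier work, Section 2 defines the problem and proves the lower bound. Section 3 presents the algorithm and can be read independently of that proof. Section 4 lists some open problems.

### 1.1 Previous Related Work on Approximate Fingerprint Clustering

Figueroa *et al.* [13] proved that BCMV(2) is NP-hard, and showed that a greedy algorithm has ratio $\min\{1+\ln n,\,2+p\ln L\}$. Bonizzoni, Della Vedova and Dondi [4] proved that BCMV(2) is APX-hard. Together with [12], these are the best published bounds known to us. Our algorithm replaces the length $L$ in the second ratio of [13] by $\log n$, up to a constant factor.

BCMV asks for the fewest points that pierce a given family of subcubes of $\{0,1\}^L$. Doubly logarithmic ratios for piercing boxes in $\mathbb R^d$ go back to Aronov, Ezra and Sharir [2] and Ezra [9]. Agarwal *et al.* [1] obtained ratio $O(d^2\log\log\mathrm{opt})$. There $d$ is the dimension of the whole space, which for us is $L$. We borrow their overall plan, which is to pass to a small family of canonical boxes and then pierce that family. To make the bound depend only on the dimension of the subcubes, we use the ball-growing technique of Awerbuch [3] and a different way of constructing and counting the canonical family.

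Our reduction starts from a two-prover game, as do the reductions to SET COVER of Lund and Yannakakis [16] and Feige [10]. Its hyperedges are defined through biased sets of labels, in the spirit of Dinur *et al.* [6]. The analysis uses the inequality behind Erdős's box theorem [8]. It also uses the duality proof of the dense model theorem, due to Gowers [14] and Reingold *et al.* [18], which was applied to random sets by Conlon and Gowers [5]. A related problem, covering the ones of a truth table by subcubes, was shown hard to approximate in [7, 11, 15]. In BCMV the roles of points and subcubes are exchanged, and the main difficulty is that a solution may use any point of the cube. Lemma 2.5 is our tool for dealing with this.

## 2 The Clustering Problem and Its Hardness of Approximation

For a vector $f\in\{0,1,N\}^L$, let $R(f)\subseteq\{0,1\}^L$ be the set of its *resolved vectors*, obtained by replacing each $N$ by 0 or 1. Two vectors are *compatible* if there is no position at which one has a 0 and the other a 1.

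**BINARY CLUSTERING WITH $p$ MISSING VALUES (BCMV($p$))**

*Instance:* a set $F$ of $n$ vectors in $\{0,1,N\}^L$, each with at most $p=p(n)$ $N$'s.

*Feasible solution:* a partition of $F$ into clusters of pairwise compatible vectors.

*Measure:* the number of clusters, whose minimum is denoted $\mathrm{opt}(F)$.

Pairwise compatible vectors have a common resolved vector. Hence $\mathrm{opt}(F)$ is the least size of a subset of $\{0,1\}^L$ that meets $R(f)$ for every $f\in F$. We use this description throughout.

**Theorem 2.1** *There are constants $c>0$ and $p_0$ with the following property. Let $p=p(n)$ be an integer function, computable in time polynomial in $n$, with $p_0\le p\le\log n$ for all large $n$. Put $\Lambda=p\log(2+\frac{\log n}p)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(m^{O(\log\log m)})$, no polynomial-time algorithm approximates BCMV($p$) for all large $n$ with ratio*
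$$c\cdot\min\{2^{cp},\ \Lambda/\log^2\Lambda\}.$$

We first show that VERTEX COVER on certain product hypergraphs can be encoded exactly by vectors with few $N$'s. We then construct hard hypergraphs that fit into such products.

### 2.1 Representing Hypergraphs by Fingerprints

Write $\mathrm{vc}(H)$ for the minimum size of a vertex cover of a hypergraph $H$. The *product* $H_1\times H_2$ has vertex set $V(H_1)\times V(H_2)$. Its edges are the sets $e_1\times e_2$, where $e_i$ is an edge of $H_i$.

**Definition 2.2** *A representation of $H=(V,E)$ of width $p$ with parameters $(M,\Delta)$ consists of $M$ indices $c$, a map $\phi_c:V\to\{0,1\}^L$ for each index, and a vector $f_{c,e}$ with at most $p$ $N$'s for each index and each $e\in E$, such that:*

1. *$\phi_c(v)\in R(f_{c,e})$ whenever $v\in e$;*
2. *for each $v$, there are at most $M/\Delta$ distinct points $\phi_c(v)$;*
3. *for each $b\in\{0,1\}^L$ there are sets $\Phi_c(b)\subseteq V$ with $\sum_c|\Phi_c(b)|\le\Delta$, such that $\Phi_c(b)$ meets $e$ whenever $b\in R(f_{c,e})$.*

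Informally, a representation consists of $M$ overlapping copies of $H$, and no point of the cube can do the work of more than $\Delta$ vertices.

**Lemma 2.3** *The set $F$ of all vectors $f_{c,e}$ of a representation satisfies $\mathrm{opt}(F)=(M/\Delta)\,\mathrm{vc}(H)$. A representation remains valid when edges are deleted. Representations of $H_1$ and $H_2$ give a representation of $H_1\times H_2$, in which the widths add and the parameters multiply.*

**Proof:** By conditions 1 and 2, the images of a minimum vertex cover under all the maps $\phi_c$ form a solution of size at most $(M/\Delta)\mathrm{vc}(H)$. Conversely, suppose that $S$ meets every $R(f_{c,e})$. Then $\bigcup_{b\in S}\Phi_c(b)$ is a vertex cover for every $c$. Summing over $c$ gives $M\,\mathrm{vc}(H)\le\Delta|S|$.

The claim about deleting edges is immediate. For products, use pairs of indices, concatenate the points and the vectors, and set $\Phi_{(c_1,c_2)}(b_1,b_2)=\Phi_{c_1}(b_1)\times\Phi_{c_2}(b_2)$. $\square$

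We need representations of two kinds of graphs. The first is the encoding from [12, Theorem 2.2], applied to a line graph.

**Lemma 2.4** *A simple 15-regular bipartite graph has a representation of width 28 with parameters $(1,1)$.*

**Proof:** Use one position for each edge, and let $\phi(v)$ be the indicator vector of the edges at $v$. Let $f_e$ have a 1 at $e$, an $N$ at the 28 edges adjacent to $e$, and a 0 elsewhere. Conditions 1 and 2 clearly hold. The vectors of two disjoint edges are incompatible. So the edges $e$ with $b\in R(f_e)$ pairwise intersect. Since the graph has no triangle, they share a vertex, which we take as $\Phi(b)$. $\square$

The second kind is the complete graph. The parameter $q$ below allows us to reduce the width at the cost of using more copies.

**Lemma 2.5** *Let $q\ge2^{16}$ be a power of two and let $d\ge1$. A complete graph with at most $q^{d/16}$ vertices has a representation of width $2d$ with parameters $(2^{(q-1)d},q^d)$. It can be constructed in time $2^{O(qd)}$.*

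**Proof:** Identify the vertices with words in $\mathbb F_q^d$, any two of which agree in at most $d/8$ places. Such words can be chosen greedily, because each word excludes at most $2^dq^{7d/8}$ words and $q^{d/8}/2^d\ge q^{d/16}$.

Use $d$ blocks of $q$ positions. We regard a point of the cube as a tuple $b=(b_1,\dots,b_d)$ of subsets of $\mathbb F_q$. Let $\sigma(b_i)$ be the sum of the elements of $b_i$, and let $\oplus$ denote symmetric difference. The indices are the $M=2^{(q-1)d}$ points $c$ in which every $c_i$ has even size. For a word $w$, define
$$\phi_c(w)_i=c_i\oplus\{\sigma(c_i)+w_i\}.$$
For $e=\{w,w'\}$, obtain $f_{c,e}$ from $c$ by writing $N$ at the positions $\sigma(c_i)+w_i$ and $\sigma(c_i)+w'_i$ of each block $i$.

Condition 1 is clear. The set $\phi_c(w)_i$ has odd size and sum $w_i$. There are $2^{q-1}/q$ such sets, since parity and sum together form a surjective homomorphism onto $\mathbb F_2\times\mathbb F_q$. This gives condition 2.

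For condition 3, fix $b$. Call a pair $(c,e)$ *relevant* if $b\in R(f_{c,e})$. For a relevant pair with $e=\{w,w'\}$, the set $b_i\oplus c_i$ is contained in $\{\sigma(c_i)+w_i,\ \sigma(c_i)+w'_i\}$. This has two consequences.

(i) If $|b_i|$ is odd, then $b_i\oplus c_i$ is a singleton. So $\sigma(b_i)\in\{w_i,w_i'\}$, and $c_i$ is one of the $q$ sets $b_i\oplus\{\alpha\}$.

(ii) If $|b_i|$ is even, then either $c_i=b_i$ or both positions are flipped. In the second case $\sigma(b_i)=\sigma(c_i)+w_i+w'_i$, and therefore
$$c_i=b_i\oplus\{\sigma(b_i)+w_i\}\oplus\{\sigma(b_i)+w'_i\}.$$
So $c_i$ has at most two possible values when $e$ is given. When only $w$ is given, $c_i$ is in both cases one of the $q$ sets $b_i\oplus\{\sigma(b_i)+w_i\}\oplus\{\alpha\}$.

Suppose first that at least $d/2$ blocks of $b$ have even size. There are at most $q^{d/8}$ edges, so the number of relevant pairs is at most $q^{d/8}\cdot2^{d/2}q^{d/2}\le q^d$. For each relevant pair $(c,e)$, put one endpoint of $e$ into $\Phi_c(b)$.

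Suppose now that more than $d/2$ blocks have odd size, and consider the edges that occur in relevant pairs. If two of them were disjoint, then by (i) every odd block would give an agreement between a word of the first edge and a word of the second. But there are at most $4\cdot d/8$ such agreements. If three of them formed a triangle, every odd block would give an agreement between two of its three words, and there are at most $3d/8$ of these. Hence all these edges contain a common word $w$. By (i) and (ii), at most $q^d$ indices occur in relevant pairs. Set $\Phi_c(b)=\{w\}$ for these indices and $\Phi_c(b)=\emptyset$ for the others. $\square$

### 2.2 A Hard Family of Hypergraphs

A *projection game* consists of a bipartite graph, a set of labels for each side, and a map $\pi_{uv}$ from left labels to right labels for each edge $uv$. A labeling $\lambda$ satisfies $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$. The *value* of the game is the largest fraction of edges that a labeling satisfies. In the $g$-fold repetition of a game, vertices, edges and labels are $g$-tuples, and the maps act coordinatewise.

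We use the following consequence of the hardness of 3SAT-5 [10] and Raz's parallel repetition theorem [17]. There are a constant $0<\gamma\le1$ and a polynomial-time reduction from 3SAT to projection games on simple 15-regular bipartite graphs $G_0$, with at most seven labels per side, such that:

* a satisfiable formula gives a game of value 1;
* an unsatisfiable formula gives a game whose $g$-fold repetition has value at most $2^{-\gamma g}$ for every $g$.

(The clause–variable game of [10] has degrees 3 and 5. Taking three copies of each clause and five copies of each variable makes it 15-regular without changing its value.)

**Parameters.** Let $k=2^r$ be larger than a sufficiently large absolute constant, and let $g=\lceil3r/\gamma\rceil$. Let $U$ and $V$ be the two sides of the $g$-fold repetition. This game is regular, $|U|=|V|$, and its value is either 1 or at most $k^{-3}$.

Regard both label sets as subsets of a field $\Sigma$ of order $8^g$. Fix $\Sigma_0\subseteq\Sigma$ of size $\lceil2|\Sigma|\ln(2|\Sigma|)/k\rceil$, and put $\beta=|\Sigma_0|/|\Sigma|$. Then
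$$\frac1k\le\frac{2\ln(2|\Sigma|)}k\le\beta=O\Big(\frac{\log k}k\Big).\tag{1}$$
A *type* is an element $t=(t_1,t_2)$ of $T=\Sigma^2$. It *covers* the label $\ell$ if $t_1\ell+t_2\in\Sigma_0$. A uniformly random type covers each label with probability $\beta$, and these events are pairwise independent. Note that $|T|=2^{6g}=k^{O(1)}$.

Finally, fix an absolute integer constant $C_0\ge17$ with $C_0r\ge14g$, and put
$$K=2^{C_0k},\qquad\eta=2^{-4k},\qquad\Omega=[K]\times[K]^r.$$
A *box* is a set $A=A_1\times\dots\times A_r\subseteq[K]^r$ with $|A_i|=2$ for all $i$. It has $k$ points.

**The hypergraph.** Choose a uniformly random map $\theta:\Omega\to T$. The hypergraph $H$ has vertex set $(U\cup V)\times\Omega$. For an edge $uv$ of the game, elements $s,s'\in[K]$ and a box $A$, the set
$$\{(u,s,a):a\in A\}\cup\{(v,s',a):a\in A\}\tag{2}$$
is an edge of $H$ if the following condition holds.

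> (∗) For every left label $\ell$, there is an $a\in A$ such that $\theta(s,a)$ covers $\ell$ or $\theta(s',a)$ covers $\pi_{uv}(\ell)$.

A vertex cover of $H$ may depend on all of $\theta$. The next lemma will nevertheless let us treat the types at the points of a box as independent. Call a function on $\Omega$ *simple* if it takes values in $T\cup\{\bot\}$ and ignores at least one of the $r+1$ coordinates. A *test* is a set of the form
$$\{\omega\in\Omega:(\psi_1(\omega),\dots,\psi_{2k-1}(\omega))\in P\},$$
where the $\psi_j$ are simple and $P$ is any set of tuples. In particular, $\Omega$ is a test. Expectations of functions on $\Omega$ refer to the uniform distribution.

**Lemma 2.6** *With probability at least $2/3$, the map $\theta$ has the following property. For every $t\in T$ and every $J\subseteq\theta^{-1}(t)$, there is a function $\mu:\Omega\to[0,1/|T|]$ such that $|\mathbb E[(1_J-\mu)1_Q]|\le\eta$ for every test $Q$.*

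**Proof:** There are at most $(r+1)(|T|+1)^{K^r}\le2^{8gK^r}$ simple functions. Since $(|T|+1)^{2k}\le2^{14gk}\le K^r$, there are at most $2^{K^r}$ sets $P$. So the family $\mathcal D=\{\pm1_Q:Q\text{ a test}\}$ has at most $2^{k^2K^r}$ members.

Let $h=4/\eta^2=2^{8k+2}$, and write $\psi_+=\max(\psi,0)$. Fix $t$ and an average $\psi$ of $h$ members of $\mathcal D$. By Hoeffding's inequality, the bound
$$\mathbb E\big[(1_{\theta=t}-1/|T|)\,\psi_+\big]\le\eta/2\tag{3}$$
fails with probability at most $\exp(-\eta^2K^{r+1}/2)\le\exp(-2^{9k-1}K^r)$. There are at most $|T|\,2^{hk^2K^r}$ choices of $t$ and $\psi$. As $k$ is large, (3) holds for all of them with probability at least $2/3$. Assume that it does.

Let $\varphi$ lie in the convex hull of $\mathcal D$. Sampling $h$ independent terms from the convex combination shows that some average $\psi$ has $\mathbb E|\varphi-\psi|\le h^{-1/2}=\eta/2$. For the function $\mu=1_{\varphi>0}/|T|$ we then obtain
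$$\mathbb E[(1_J-\mu)\varphi]\le\mathbb E\big[(1_{\theta=t}-1/|T|)\,\varphi_+\big]\le\eta.$$
By the minimax theorem, a single $\mu:\Omega\to[0,1/|T|]$ satisfies $\mathbb E[(1_J-\mu)\varphi]\le\eta$ for all such $\varphi$. Taking $\varphi=\pm1_Q$ proves the lemma. $\square$

**Lemma 2.7** *Suppose that $\theta$ has the property in Lemma 2.6. If the formula is satisfiable, then $\mathrm{vc}(H)\le2\beta|V(H)|$. Otherwise $\mathrm{vc}(H)>|V(H)|/10$.*

**Proof:** Let $\lambda$ satisfy every edge of the game. By (∗) with $\ell=\lambda(u)$, the vertices $(z,\omega)$ for which $\theta(\omega)$ covers $\lambda(z)$ form a vertex cover. Lemma 2.6 with $Q=\Omega$ shows that each type occupies at most a fraction $1/|T|+\eta\le2/|T|$ of $\Omega$. Each label is covered by $\beta|T|$ types, so the first claim follows.

Now suppose that the game has value at most $k^{-3}$, and let $S$ contain at most a tenth of the vertices. We will find an edge of $H$ that is disjoint from $S$. For $z\in U\cup V$ and $t\in T$, put
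$$J_{z,t}=\{\omega:\theta(\omega)=t,\ (z,\omega)\notin S\}.$$
Let $\mu_{z,t}$ be the function that Lemma 2.6 gives for this set, and let $\mu_z=\sum_t\mu_{z,t}\le1$.

*Step 1: short lists of labels.* Using the test $\Omega$, we see that the average of $1-\mu_z(\omega)$ over $V(H)$ is at most $1/10+|T|\eta\le1/9$. Call $(z,\omega)$ *heavy* if $\mu_z(\omega)\ge1/2$. At most $2/9$ of the vertices are not heavy.

A heavy vertex defines a distribution $P(t)=\mu_{z,t}(\omega)/\mu_z(\omega)$ on types, with $P(t)\le2/|T|$. Let $Z=Z(z,\omega)$ be the set of labels of $z$ that a type drawn from $P$ covers with probability less than $\beta/2$. Let $Y(t)$ count the labels in $Z$ that $t$ covers. Under the uniform distribution, $Y$ has mean $\beta|Z|$ and variance at most $\beta|Z|$. Under $P$, its mean is at most $\beta|Z|/2$. Hence
$$(\beta|Z|/2)^2\le\mathbb E_P(Y-\beta|Z|)^2\le2\beta|Z|,$$
and so $|Z|\le8/\beta\le8k$. For a vertex that is not heavy, let $Z$ be empty.

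*Step 2: choosing an edge of the game.* Call $(s,s',a)$ *good* for $uv$ if $(u,s,a)$ and $(v,s',a)$ are heavy and no $\ell\in Z(u,s,a)$ has $\pi_{uv}(\ell)\in Z(v,s',a)$.

For random $uv,s,s',a$, heaviness fails with probability at most $4/9$. To bound the other kind of failure, fix $(s,s',a)$. Label each $u$ by a random member of $Z(u,s,a)$ and each $v$ by a random member of $Z(v,s',a)$, choosing arbitrarily when a list is empty. An edge that violates the condition on the lists is satisfied with probability at least $1/(64k^2)$. So such edges form a fraction at most $64k^2\cdot k^{-3}\le1/18$.

Since $4/9+1/18=1/2$, we can fix an edge $uv$ for which at least half of all triples $(s,s',a)$ are good.

*Step 3: two experiments.* Choose $\omega^0,\omega^1\in\Omega$ independently and uniformly, and number their coordinates $0,\dots,r$. For each *corner* $\epsilon\in\{0,1\}^{r+1}$, let $\omega^\epsilon=(\omega_0^{\epsilon_0},\dots,\omega_r^{\epsilon_r})$. Let $z_\epsilon=u$ if $\epsilon_0=0$, and $z_\epsilon=v$ otherwise. Except with probability at most $r/K$, the $2k$ vertices $(z_\epsilon,\omega^\epsilon)$ form a set of the shape (2), with $s=\omega^0_0$ and $s'=\omega^1_0$.

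We give each corner a symbol from $T\cup\{\bot\}$ in one of two ways.

* In the *real* experiment, the symbol is $\bot$ if $(z_\epsilon,\omega^\epsilon)\in S$, and $\theta(\omega^\epsilon)$ otherwise.
* In the *model* experiment, the symbol is $t$ with probability $\mu_{z_\epsilon,t}(\omega^\epsilon)$, and $\bot$ with the remaining probability. Each corner makes this choice using its own independent uniform number in $[0,1]$.

An experiment *succeeds* if no symbol is $\bot$ and, for every left label $\ell$, some symbol with $\epsilon_0=0$ covers $\ell$ or some symbol with $\epsilon_0=1$ covers $\pi_{uv}(\ell)$.

Consider the model experiment. If a subset of $[K]^r$ has density $\delta$, then it contains all $k$ points $(\omega_1^{\epsilon_1},\dots,\omega_r^{\epsilon_r})$ with probability at least $\delta^k$. This is the box inequality, obtained by applying Cauchy–Schwarz once in each coordinate. Averaging over $s,s'$ and using convexity, we find that all $k$ triples $(s,s',a)$ in the experiment are good with probability at least $2^{-k}$.

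Fix $\omega^0,\omega^1$ for which this happens. With probability at least $2^{-2k}$, no symbol is $\bot$. Conditioned on this, the symbols are independent and have the distributions $P$ of Step 1. For each left label $\ell$, each of the $k$ triples has a corner that meets the requirement for $\ell$ with probability at least $\beta/2$. By (1), the requirement fails for some label with probability at most $|\Sigma|(1-\beta/2)^k\le1/2$. So the model experiment succeeds with probability at least $2^{-3k-1}$.

*Step 4: comparing the experiments.* Pass from one experiment to the other by changing the rule at one corner at a time. When changing corner $\epsilon$, condition on the point at the opposite corner and on the uniform numbers of all the other corners. Then $\omega=\omega^\epsilon$ is uniform in $\Omega$.

Any other corner differs from $\epsilon$ in some coordinate, and its point does not depend on that coordinate of $\omega$. Its symbol, under either rule, is therefore a simple function of $\omega$. Let $Q_t$ be the set of $\omega$ for which the symbol $t$ at corner $\epsilon$ would give success. Then $Q_t$ is a test. The conditional success probabilities under the two rules are
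$$\sum_t\mathbb E[1_{J_{z_\epsilon,t}}1_{Q_t}]\qquad\text{and}\qquad\sum_t\mathbb E[\mu_{z_\epsilon,t}1_{Q_t}],$$
and these differ by at most $|T|\eta$.

Hence the real experiment succeeds with probability at least $2^{-3k-1}-2k|T|\eta>r/K$. Some successful outcome therefore has the shape (2). It satisfies (∗) and avoids $S$, so $S$ is not a vertex cover. $\square$

### 2.3 Completing the Reduction

**Proof of Theorem 2.1:** We first place $H$ inside a product of graphs. Greedily color $G_0$ with 226 colors so that vertices at distance at most two get different colors. For $z\in U\cup V$, let $\chi(z)\in[226]^g$ be its tuple of colors.

Take the product of $g$ copies of $G_0$, the complete graph on $[226]^g\times[K]$, and $r$ copies of the complete graph on $[K]$. Let $H'$ be the subhypergraph that has, for each edge (2) of $H$, the edge
$$\prod_{j=1}^g\{u_j,v_j\}\times\{(\chi(u),s),(\chi(v),s')\}\times A.\tag{4}$$

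We claim that $\mathrm{vc}(H')=\mathrm{vc}(H)$. The map $(z,s,a)\mapsto(z,(\chi(z),s),a)$ sends (2) into (4), so $\mathrm{vc}(H')\le\mathrm{vc}(H)$. Conversely, send a non-isolated vertex $(y,(\kappa,s),a)$ of $H'$ to $(z,s,a)$, where $z_j$ is the unique vertex of color $\kappa_j$ in the closed neighborhood of $y_j$. This map sends each edge (4) into the corresponding edge (2), which proves the claim.

Let $m$ be the size of the formula. For a power of two $q\ge2^{16}$, put $d=\lceil16\log(226^gK)/\log q\rceil$. Lemmas 2.3–2.5 give a representation of $H'$ of width
$$p^*=28g+2d(r+1)\le C_1\log k\,\Big(1+\frac k{\log q}\Big).\tag{5}$$
Its set $F$ of vectors has size
$$|F|\le|E(G_0)|^g\big(2^{(q-1)d}q^{d/8}\big)^{r+1}\le m^{C_1\log k}\,2^{qp^*}.\tag{6}$$
Here $C_1\ge1$ is an absolute constant. The construction takes time polynomial in the right side of (6).

Let $(M,\Delta)$ be the parameters of this representation, and put $B=(M/\Delta)|V(H)|$. Suppose that $\theta$ has the property in Lemma 2.6. By Lemmas 2.3 and 2.7, $\mathrm{opt}(F)\le2\beta B$ for a satisfiable formula, and $\mathrm{opt}(F)>B/10$ for an unsatisfiable one.

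It remains to choose the parameters. We may assume that $m$ is large. Define $n$ by $\log n=\lceil4C_1\log m\log\log m\rceil$, and let $p'=\min\{p(n),\lfloor2^{-17}\log n\rfloor\}$. Let $q$ be the largest power of two not exceeding $(\log n)/(2p')$. Then $q\ge2^{16}$, $p'=\Theta(p)$ and $p'\log q=\Theta(\Lambda)$.

Let $k$ be the largest power of two with
$$2C_1\log k\le p'\qquad\text{and}\qquad2C_1k\log k\le p'\log q.$$
Then $k=\Omega(\min\{2^{p'/(2C_1)},\Lambda/\log\Lambda\})$. Since $\Lambda\ge\log\log n$, this $k$ is large enough for Section 2.2 provided that $p_0$ is large enough.

By (5), $p^*\le p'\le p(n)$. Also $k\le p'\log q\le\log n$, so $\log k\le2\log\log m$. Each of the two factors on the right of (6) is then at most $\sqrt n$, and $|F|\le n$.

Pad the instance to exactly $n$ vectors as follows. Append $n-|F|$ positions, in which the old vectors are 0. For each new position, add a vector that has an $N$ there and is 0 elsewhere. The zero vector resolves all the new vectors, so the optimum does not decrease and grows by at most $1\le\beta B$. The two cases now have optimum at most $3\beta B$ and more than $B/10$, respectively.

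An algorithm with ratio at most $1/(30\beta)$ would distinguish these cases. It would thus decide 3SAT in time $n^{O(1)}=m^{O(\log\log m)}$, with error probability at most $1/3$. By (1),
$$\frac1{30\beta}=\Omega\Big(\frac k{\log k}\Big),$$
which is at least $c\min\{2^{cp},\Lambda/\log^2\Lambda\}$ for a small enough absolute constant $c$. $\square$

## 3 A Greedy Algorithm Based on Shrinking Subcubes

Let $R=\bigcup_{f\in F}R(f)$. For a weight function $x$ and a set $S$ of points, write $x(S)=\sum_{z\in S}x(z)$. The linear programming relaxation of BCMV is
$$\text{minimize }x(R)\quad\text{subject to}\quad x(R(f))\ge1\ \ (f\in F),\qquad x\ge0.\tag{7}$$
Its optimum $W$ satisfies $1\le W\le\mathrm{opt}(F)\le n$. Put $w=p(2+\lfloor\log W\rfloor)$.

**Theorem 3.1** *For every $p\ge1$, a deterministic algorithm running in time polynomial in $n$, $L$ and $2^p$ finds a solution of BCMV($p$) with at most $34\,p\log w\cdot W$ clusters. In particular, for $p\le\log n$, BCMV($p$) can be approximated in polynomial time with ratio $O(p\log\log n)$.*

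### 3.1 An Overview of the Algorithm

The loss of the greedy algorithm is logarithmic in the number of sets to be hit per unit of fractional weight. Our aim is therefore to replace the sets $R(f)$ by only $W\cdot w^{O(p)}$ distinct subcubes, while increasing the fractional weight by just a constant factor. The first step is to split the instance into groups of small radius.

**Lemma 3.2** *Given an optimal solution $x$ of (7), we can partition $F$ into groups $F_j$ and find points $o_j$ with the following properties. Each set $R_j=\bigcup_{f\in F_j}R(f)$ lies within Hamming distance $w$ of $o_j$, and $\sum_jx(R_j)\le2W$.*

**Proof:** Let $R'$ be the union of the sets $R(f)$ over the vectors not yet placed in a group. Pick $o\in R'$, and let $B_i$ be the set of points of $R'$ within distance $ip$ of $o$. Then $x(B_1)\ge1$. Take the least $i\ge1$ with $x(B_{i+1})\le2x(B_i)$. We have $2^{i-1}\le x(B_i)\le W$, so $(i+1)p\le w$.

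The next group consists of all remaining $f$ for which $R(f)$ meets $B_i$. It is nonempty, and its resolved vectors lie in $B_{i+1}$, so they have weight at most $2x(B_i)$. After the group is removed, no remaining vector has a resolved vector in $B_i$. The sets $B_i$ chosen in different rounds are therefore disjoint, which gives the bound $2W$. $\square$

Now consider one group $F_j$. Set $x$ to zero outside $R_j$, and let $X=x(R_j)\ge1$. Identify each point with the set of positions in which it differs from $o_j$. Every point of $R_j$ is then a set of size at most $w$. Every $R(f)$ is an interval
$$[B,A]=\{y:B\subseteq y\subseteq A\},\qquad|A\setminus B|\le p.$$

We let each point pass some weight to its subsets, by defining
$$\nu(y)=\sum_{z\supseteq y}x(z)\,w^{-|z\setminus y|}.$$
Then $\nu\ge x$, and
$$\sum_y\nu(y)=\sum_zx(z)(1+1/w)^{|z|}\le eX.\tag{8}$$

The procedure SHRINK in Figure 1 starts at the bottom of $R(f)$ and enlarges a subinterval until its $\nu$-weight reaches $1/2$. We call the result the *core* of $f$. The whole algorithm is given in Figure 2.

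```
Procedure SHRINK (f)
    let R(f) = [B, A];  E ← B;
    while ν([B, E]) < 1/2 do
        choose a nonempty D ⊆ A \ E with
            x([B ∪ D, E ∪ D]) ≥ (1/2)·(2p)^(−|D|);
        E ← E ∪ D;
    return([B, E])
end
```

Figure 1: Computing the core of a fingerprint.

```
Algorithm: GREEDY-ON-CORES (F)
    solve (7) and form the groups of Lemma 3.2;
    for each group F_j do
        compute ν on R_j;
        𝒦 ← the set of distinct cores SHRINK(f), f ∈ F_j;
        while 𝒦 ≠ ∅ do
            select a point of R_j lying in the most members of 𝒦;
            delete these members from 𝒦;
    assign each f to a selected point in its core;
    return(the resulting partition of F)
end
```

Figure 2: The approximation algorithm.

### 3.2 Analysis and Implementation of the Algorithm

There are few cores for the following reason. If an interval could be enlarged in many ways, it would receive weight from all of these directions, and SHRINK would already have stopped.

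**Lemma 3.3** *The set $D$ required by SHRINK always exists. The vectors of the group have at most $eX\,w^{3p}$ distinct cores.*

**Proof:** The intervals $[B\cup D,E\cup D]$, for $D\subseteq A\setminus E$, partition $[B,A]$. Inside the loop, the interval with $D=\emptyset$ has $x([B,E])\le\nu([B,E])<1/2$. If no nonempty $D$ qualified, we would have
$$x([B,A])<\frac12\sum_{D\subseteq A\setminus E}(2p)^{-|D|}\le\frac12\Big(1+\frac1{2p}\Big)^p<1,$$
contrary to (7). So SHRINK stops after at most $p$ iterations.

To count the cores, call a set $D$ *admissible* for $[B,E]$ if $\nu([B,E])<1/2$, the set $D$ is nonempty and disjoint from $E$, and $x([B\cup D,E\cup D])\ge\frac12(2p)^{-|D|}$. This notion does not depend on $f$.

For $y\in[B,E]$, the points $y\cup D$ with $D\cap E=\emptyset$ are distinct supersets of $y$. Hence
$$\nu([B,E])\ge\sum_{D\cap E=\emptyset}w^{-|D|}\,x([B\cup D,E\cup D])\ge\frac12\sum_{D\text{ admissible}}(2pw)^{-|D|}.$$
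Admissible sets exist only when the left side is less than $1/2$. So every interval satisfies
$$\sum_{D\text{ admissible}}(2pw)^{-|D|}\le1.\tag{9}$$

Fix $B$. Form a tree with root $[B,B]$, in which a node $[B,E]$ has one child $[B,E\cup D]$ for each admissible $D$. Give the node $[B,E]$ the weight $(2pw)^{-|E\setminus B|}$. By (9), the children of a node together weigh no more than the node itself. The leaves therefore have total weight at most 1. Every core with bottom $B$ occurs as a leaf and has weight at least $(2pw)^{-p}$. So there are at most $(2pw)^p$ such cores.

Finally, if $B$ is the bottom of some $R(f)$, then $\nu(B)\ge w^{-p}x(R(f))\ge w^{-p}$. By (8), there are at most $eXw^p$ bottoms. Since $2p\le w$, the number of cores is at most $eXw^p(2pw)^p\le eXw^{3p}$. $\square$

**Proof of Theorem 3.1:** The core of $f$ is contained in $R(f)$, so the output is feasible.

Consider one group. Every core has $\nu$-weight at least $1/2$, and the total weight is at most $eX$. At every step, therefore, some point of $R_j$ lies in at least a fraction $1/(2eX)$ of the remaining cores. By Lemma 3.3, at most $eX$ cores remain after $\lceil2eX\cdot3p\ln w\rceil$ steps. Each further step removes at least one core. Since $X\ge1$ and $w\ge2$, the number of points selected for the group is at most
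$$6eXp\ln w+1+eX\le17Xp\log w.$$
Summing over the groups and using Lemma 3.2 gives the bound $34\,p\log w\cdot W$.

For the running time, the program (7) has $n$ covering constraints and at most $2^pn$ variables. The groups are found from the distances between points of $R$. Although $\nu$ is defined on the whole cube, the algorithm uses its values only on $R_j$, and each value is a sum of at most $|R_j|$ terms. One call of SHRINK examines at most $p2^p$ sets $D$, and the greedy phase takes at most $n$ steps in total. All of this takes time polynomial in $n$, $L$ and $2^p$.

If $p\le\log n$, then $2^p\le n$ and $w=O(\log^2n)$, which gives the last statement. $\square$

**Corollary 3.4** *There are constants $C,c'>0$ with the following property. Let $p=p(n)$ be an integer function, computable in time polynomial in $n$, with $C\log\log\log n\le p\le\log n$ for all large $n$. Put $\rho=p\log\log n$. Then BCMV($p$) can be approximated in polynomial time with ratio $O(\rho)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(m^{O(\log\log m)})$, it cannot be approximated in polynomial time with ratio $c'\rho/\log^3\rho$.*

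**Proof:** The upper bound is Theorem 3.1. For the lower bound, take $c$ from Theorem 2.1 and let $C=2/c$. For large $n$ we have $2^{cp/2}\ge\max\{p,\log\log n\}$, so $2^{cp}\ge\rho$.

Clearly $\Lambda=O(\rho)$. If $p\le\sqrt{\log n}$, then $\Lambda\ge\rho/2$. Otherwise $\log\log n\le2\log p$, and so $\Lambda\ge p\ge\rho/(2\log\rho)$. In both cases $\Lambda/\log^2\Lambda=\Omega(\rho/\log^3\rho)$, and Theorem 2.1 applies. $\square$

## 4 Concluding Remarks

Under the stated complexity assumption, the best approximation ratio for BCMV($p$) is $(p\log\log n)^{1-o(1)}$ for efficiently computable $p$ between $C\log\log\log n$ and $\log n$. These are worst-case asymptotic bounds, and we have not tested the algorithm on hybridization data.

With $\rho=p\log\log n$, a factor $O(\log^3\rho)$ still separates the two bounds. For $p\le\sqrt{\log n}$, the proof of Corollary 3.4 reduces this factor to $O(\log^2\rho)$. It would be interesting to close the gap, and in particular to decide whether ratio $O(\Lambda)$ can be achieved for all $p\le\log n$. We also leave open whether Theorem 2.1 holds under the weaker assumption $\mathrm P\ne\mathrm{NP}$.

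## References

[1] P. K. Agarwal, S. Har-Peled, R. Raychaudhury, and S. Sintos. Fast approximation algorithms for piercing boxes by points. *Proc. SODA 2024*. Full version: arXiv:2311.02050.

[2] B. Aronov, E. Ezra, and M. Sharir. Small-size ε-nets for axis-parallel rectangles and boxes. *SIAM J. Computing*, 39(7):3248–3282, 2010.

[3] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32(4):804–823, 1985.

[4] P. Bonizzoni, G. Della Vedova, and R. Dondi. Approximating clustering of fingerprint vectors with missing values. arXiv:cs/0511082, 2005. See also, with G. Mauri, Fingerprint clustering with bounded number of missing values, *Proc. CPM 2006*, LNCS 4009.

[5] D. Conlon and W. T. Gowers. Combinatorial theorems in sparse random sets. *Annals of Mathematics*, 184(2):367–454, 2016.

[6] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Computing*, 34(5):1129–1146, 2005.

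[7] E. Allender, L. Hellerstein, P. McCabe, T. Pitassi, and M. Saks. Minimizing DNF formulas and $\mathrm{AC}^0_d$ circuits given a truth table. ECCC Report TR05-126, 2005.

[8] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Mathematics*, 2:183–190, 1964.

[9] E. Ezra. A note about weak ε-nets for axis-parallel boxes in $d$-space. *Information Processing Letters*, 110:835–840, 2010.

[10] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

[11] V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *Proc. STOC 2006*.

[12] A. Figueroa, J. Borneman, and T. Jiang. Clustering binary fingerprint vectors with missing values for DNA array data analysis. *J. Computational Biology*, 11(5):887–901, 2004.

[13] A. Figueroa, A. Goldstein, T. Jiang, M. Kurowski, A. Lingas, and M. Persson. Approximate clustering of fingerprint vectors with missing values. *Proc. CATS 2005*, CRPIT 41, pages 57–60.

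[14] W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. London Mathematical Society*, 42(4):573–606, 2010.

[15] S. Khot and R. Saket. Hardness of minimizing and learning DNF expressions. *Proc. FOCS 2008*.

[16] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 41(5):960–981, 1994.

[17] R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 27(3):763–803, 1998.

[18] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. *Proc. FOCS 2008*.
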